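\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\sG}{\mathsf G}
\newcommand{\sA}{\mathsf A}
\newcommand{\sC}{\mathsf C}
\newcommand{\fa}{\mathfrak a}
\newcommand{\bT}{\bm\Theta}
\newcommand{\bX}{\bm\Xi}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\wt}{\widetilde}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\eps}{\varepsilon}

\title[The lifetime of the graphon turnpike]{The lifetime of the graphon turnpike in linear-quadratic control on sparse random networks}
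\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the linear-quadratic control of $N$ diffusions with multiplicative noise on a random graph. The graph is sampled from a bounded symmetric graphon, and its degree scale $d$ diverges at an arbitrary rate. For a coercive cost, a stabilizable graphon limit and nondegenerate independent initial states, we determine how long the optimal ergodic feedback of the limit works on the network. Its lifetime is $\tau_g d^2\log d$, where $\tau_g\in(0,\infty]$ is computed from a finite-dimensional system describing one vertex of very large degree. Before this time the feedback follows the graphon turnpike and its average cost approaches the ergodic value. Afterwards its cost is exponentially large in $d^2\log d$, and we identify the exponent. For the optimal control of the network itself, we prove a turnpike property up to an explicit time $\tau_o d^2\log d$ with $\tau_o\ge\tau_g$. Under either of two structural conditions on the uncontrollable part of the dynamics, $\tau_o$ is sharp and we identify the exponent of the optimal value.
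\end{abstract}

\maketitle

\section{Introduction}

Graphon mean field control (GMFC) replaces a large network of cooperating agents by a continuum of agents whose interactions are weighted by a kernel $G$ on $[0,1]^2$. The resulting controls depend on the network only through $G$. In the linear-quadratic (LQ) setting, this approach to large networks is developed in \cite{GC,DC,XGH}.

The turnpike property says that, over a long horizon, optimal trajectories stay near those of an ergodic problem except in two boundary layers. It was proved for stochastic LQ problems in \cite{SWY} and for their mean field version in \cite{SY}. Bayraktar, Cao and Jian \cite{BCJ} recently solved the ergodic LQ GMFC problem and proved an exponential turnpike property for the continuum model, under stabilizability and positivity hypotheses. Their model is intended both for dense graphs and for sparser graphs of diverging degree. To use their ergodic solution, one needs to know whether a finite network follows the same turnpike, and for how long.

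The available results do not settle this. On a fixed horizon, diverging degrees suffice for a mean field limit \cite{OR,BCW}. Estimates uniform in time are known for LQ control on the complete graph \cite{BJ}, and for uncontrolled diffusions with sufficiently weak interactions on dense graphs \cite{BW} or on Erd\H os--R\'enyi graphs with degree $d\gg\log N$ \cite{LP}. For Kuramoto oscillators, whose state space is compact, the mean field description survives for very long times whenever $d\to\infty$ \cite{Cop}. In LQ control the states are unbounded, and the usual approximation arguments rest on convergence of the normalized adjacency matrix in operator norm \cite{GC,XGH}. This convergence fails when $d=O(\sqrt{\log N/\log\log N})$, because vertices of large degree then create additional eigenvalues \cite{KS,BBK}.

We find the time at which the graphon description breaks down. Set
\[
L=d^2\log d,\qquad \bar s=\lim_{N\to\infty}\sqrt{\log N/L}\in[0,\infty].
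\]
For $s<\bar s$, a fraction $e^{-(s^2+o(1))L}$ of the agents have about $s^2d^2$ neighbors. Such an agent and the normalized sum of its neighbors form a small system, which we call the star system. Let $\gamma_g(s)$ be its mean-square growth rate under the ergodic graphon feedback $\alpha^g$. For bounded symmetric graphons, coercive costs, stabilizable limits and nondegenerate independent initial states, we prove that the cost $J_T$ per agent satisfies
\begin{equation}\label{eq:intro}
\frac1L\log\big(1+J_{\tau L}(\alpha^g)\big)\longrightarrow\sup_{0\le s\le\bar s}\big(\tau\gamma_g(s)^+-s^2\big)
\end{equation}
in probability. The right-hand side vanishes up to
\[
\tau_g=\inf\{s^2/\gamma_g(s):\ s\le\bar s,\ \gamma_g(s)>0\},
\]
and we prove that the network follows the graphon turnpike on $[0,\tau L]$ for every $\tau<\tau_g$. The constant $\tau_g$ does not depend on the graphon. When $\bar s=\infty$, it is finite as soon as the interaction matrix in the drift has an eigenvalue off the imaginary axis, however weak the interaction is.

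\subsection{Main contributions and organization of the paper}

Under the hypotheses just listed, our results are the following.
\begin{itemize}
\item[(i)] \textit{Sharp lifetime of the graphon feedback.} Theorem \ref{t:feedback} proves \eqref{eq:intro} and the turnpike estimate before time $\tau_gL$. The state, the control and the neighbors may all enter the diffusion coefficient, and no smallness of the interaction is assumed. With multiplicative noise the breakdown need not be visible in the eigenvalues of the drift.
\item[(ii)] \textit{Turnpike property of the optimal network control.} A planner who knows the graph can treat large stars separately. Theorem \ref{t:optimal} proves the turnpike property for the optimal pair before time $\tau_oL$, where $\tau_o$ is defined by the best growth rate achievable on a star. Under Assumption \ref{a:structure}, no control survives beyond this time and the analogue of \eqref{eq:intro} holds for the optimal value. Without that assumption we prove only that the turnpike lasts at least this long.
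\item[(iii)] \textit{A multiscale comparison estimate.} Operator norm estimates see the worst star but not its rarity. We add the stars to the graph in order of size, and we use weighted $\ell^q$ estimates, with $q$ large, to show that the energy created by small stars cannot concentrate on large ones. See Proposition \ref{p:comparison}.
\end{itemize}

Several ideas come from earlier work. The reduction of a sparse graph to stars is due to \cite{KS,BBK}, and we use the concentration theorem of \cite{LLV}. The competition between rarity and growth in \eqref{eq:intro} is familiar from intermittency \cite{GM} and from sums of random exponentials \cite{BBM}. The exponential weights in Lemma \ref{l:weighted} follow \cite{GSS}.

Section \ref{s:finite} formulates the network problem. Section \ref{s:ergodic} introduces the ergodic graphon problem and the star system. Section \ref{s:estimates} contains the estimates on sparse networks. The main results are in Section \ref{s:main}, and the lower bounds that they require are proved in Section \ref{s:lower}.

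\subsection{Notation}

The state and control dimensions are $n$ and $m$. For $x\in(\RR^n)^N$ we write $|x|_N^2=N^{-1}\sum_i|x_i|^2$, with inner product $\lan\cdot,\cdot\ran_N$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$. Coefficient matrices act on the coordinates of each agent, while $N\times N$ matrices act on the agent index. The map $e_i$ embeds $\RR^n$ as the $i$th block. For a process on $[0,T]$, $\beta\ge0$ and $p\ge2$, let
\[
[x_i]_\beta^2=\EE\int_0^Te^{-\beta t}|x_i(t)|^2dt,\qquad
\|x\|_{p,\beta}^p=\frac1N\sum_i[x_i]_\beta^p,\qquad \|x\|=\|x\|_{2,0}.
\]
For a random vector, $\|\xi\|_{L^2}^2=\EE|\xi|_N^2$. If a matrix $\mathsf H$ is supported in $U\times U$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|\mathsf Hx\|_{2,\beta}\le\|\mathsf H\|_{op}(|U|/N)^{1/2-1/p}\|x\|_{p,\beta}.
\end{equation}
The positive constants $K,c,\lambda$ may change from line to line and never depend on $N$, $T$ or $t$. The expectation $\EE$ is conditional on the graph. ``With high probability'' (w.h.p.) refers to the graph, as $N\to\infty$.

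\section{Finite-horizon control problem}\label{s:finite}

\subsection{Probabilistic setup}

Let $I=[0,1]$, and let $G:I\times I\to[0,1]$ be symmetric, measurable and not a.e.\ zero. We also write $G$ for the integral operator on $L^2(I)$. Let $I_i=((i-1)/N,i/N]$. A function $\phi$ on $I$ is identified with the vector of its averages $\phi_i$ over these intervals. Put $\bar G_{ij}=N\int_{I_i\times I_j}G$ for $i\ne j$, and $\bar G_{ii}=0$.

Let $d=d_N\le N$ tend to infinity. Each edge $\{i,j\}$ is present independently with probability $d\bar G_{ij}$, and $G_N$ is the adjacency matrix divided by $d$. We assume that the limit $\bar s$ exists. It is zero for dense graphs, and it is finite and positive exactly when $d\sim\bar s^{-1}\sqrt{2\log N/\log\log N}$.

The scalar Brownian motions $W_i$, the initial states $\xi_i$ and the graph are mutually independent. For a fixed $K_0$, we assume
\begin{equation}\label{eq:initial}
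\EE|\xi_i|^2\le K_0,\qquad \operatorname{Cov}(\xi_i)\ge K_0^{-1}\bm I_n .
\end{equation}
Admissible controls are square integrable and progressively measurable with respect to all the $\xi_i$ and $W_i$. They may depend on the whole graph.

\subsection{State equation and cost functional}

The state of agent $i$ satisfies $X_i(0)=\xi_i$ and
\begin{equation}\label{eq:state}
dX_i=\{AX_i+\wt A(G_NX)_i+B\alpha_i+b\}dt+\{CX_i+\wt C(G_NX)_i+D\alpha_i+\sigma\}dW_i .
\end{equation}
With $Q,\check Q,R$ symmetric, the cost and the value are
\begin{gather*}
J_T(\alpha)=\frac1N\sum_i\EE\int_0^T\cC\big(X_i,(G_NX)_i,\alpha_i\big)dt,\qquad V_T=\inf_\alpha J_T(\alpha),\\
\cC(x,y,a)=\lan x,Qx\ran+2\lan a,Sx\ran+\lan a,Ra\ran+\lan x,\wt Qy\ran+\lan y,\check Qy\ran .
\end{gather*}
This is the finite network behind the model of \cite{BCJ}, without the terms involving an agent's own expectation.

\begin{assumption}\label{a:cost}
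There is $c_0>0$ such that $\cC(x,y,a)\ge c_0(|x|^2+|a|^2)$ for all $x,y,a$.
\end{assumption}

We also consider this problem with $G_N$ replaced by other symmetric matrices $\sG$. Write
\[
A_\sG=A+\wt A\sG,\qquad C_\sG=C+\wt C\sG,\qquad Q_\sG=Q+\tfrac12(\wt Q+\wt Q^\top)\sG+\check Q\sG^2 .
\]
The same notation applies when $\sG$ is a real number or the operator $G$. We abbreviate $(g_i\,dW_i)_i$ to $g\cdot dW$.

\subsection{The optimality system}

For square integrable adapted sources $f,g,r$, consider
\begin{equation}\label{eq:opt}
\begin{cases}
dX=(A_\sG X+B\alpha+f)dt+(C_\sG X+D\alpha+g)\cdot dW,\\
dY=-(A_\sG^\top Y+C_\sG^\top Z+Q_\sG X+S^\top\alpha+r)dt+d\mathcal M,\\
0=R\alpha+SX+B^\top Y+D^\top Z,
\end{cases}
\end{equation}
where $\mathcal M$ is a continuous square integrable martingale and $Z_i\,dt=d\lan\mathcal M_i,W_i\ran$. By Assumption \ref{a:cost} there is a unique optimal control. By the maximum principle \cite{YZ}, it comes with a solution of \eqref{eq:opt} for $(f,g,r)=(b,\sigma,0)$ and $Y(T)=0$.

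Suppose that $(x,a)$ solves the first equation of \eqref{eq:opt} with sources $f',g'$. It\^o's formula gives
\begin{equation}\label{eq:duality}
\EE\lan Y,x\ran_N\Big|_0^T=\EE\int_0^T\big\{\lan Y,f'\ran_N+\lan Z,g'\ran_N-\lan r,x\ran_N-\mathfrak b(X,\alpha;x,a)\big\}dt,
\end{equation}
where $\mathfrak b$ is the symmetric bilinear form of $N^{-1}\sum_i\cC(x_i,(\sG x)_i,a_i)$.

\begin{definition}
A pair of matrices $(\sG,\bT')$ is $K_1$-stable if both have operator norm at most $K_1$ and, for every $T$, each solution of
\begin{equation}\label{eq:closed}
dx=\{(A_\sG+B\bT')x+f\}dt+\{(C_\sG+D\bT')x+g\}\cdot dW
\end{equation}
satisfies $\|x\|\le K_1(\|x(0)\|_{L^2}+\|f\|+\|g\|)$.
\end{definition}

\begin{lemma}\label{l:weighted}
Let Assumption \ref{a:cost} hold and let $(\sG,\bT')$ be $K_1$-stable. There are $K,\lambda>0$, depending only on $K_1$ and the coefficients, with the following property. If $w>0$ is Lipschitz with $|\dot w|\le\lambda w$, then every solution $\zeta=(X,\alpha,Y,Z)$ of \eqref{eq:opt} satisfies
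\[
\|w\zeta\|\le K\big(w(0)\|X(0)\|_{L^2}+w(T)\|Y(T)\|_{L^2}+\|wf\|+\|wg\|+\|wr\|\big).
\]
\end{lemma}

\begin{proof}
First take $w=1$, and let $\mathfrak d$ be the sum in parentheses. Let $x$ solve \eqref{eq:closed} with initial state $Y(0)$ and sources $(Y,Z)$, and put $a=\bT'x$. By stability and It\^o's formula, $\|x\|+\|x(T)\|_{L^2}\le K(\|Y(0)\|_{L^2}+\|Y\|+\|Z\|)$. Hence \eqref{eq:duality} yields
\[
\|Y(0)\|_{L^2}+\|Y\|+\|Z\|\le K(\|X\|+\|\alpha\|+\mathfrak d).
\]
It\^o's formula bounds $\|X(T)\|_{L^2}$ in the same way. Taking $(x,a)=(X,\alpha)$ in \eqref{eq:duality} now gives $c_0(\|X\|^2+\|\alpha\|^2)\le K\mathfrak d(\|X\|+\|\alpha\|+\mathfrak d)$, and the claim follows. In general, $w\zeta$ solves \eqref{eq:opt} with sources $(wf+\dot wX,\,wg,\,wr-\dot wY)$. The additional terms can be absorbed when $\lambda$ is small.
\end{proof}

The proof works in any filtration for which the $W_i$ are independent Brownian motions. We will also apply the lemma to a single agent inside the network.

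\section{Ergodic control problem}\label{s:ergodic}

\subsection{Stabilizability and the graphon feedback}

In the graphon limit, $(G_NX)_i$ is replaced by $\int_IG(u,v)\EE X^v\,dv$. We use the following spectral form of the stabilizability condition in \cite{BCJ}.

\begin{assumption}\label{a:stab}
The system $dx=(Ax+Ba)dt+(Cx+Da)dW$ is mean-square stabilizable by a constant linear feedback. The pair $(A_\mu,B)$ is stabilizable for every $\mu\in\operatorname{spec}G$.
\end{assumption}

Assumptions \ref{a:cost} and \ref{a:stab} hold throughout the rest of the paper. By \cite{HLY}, there is a unique $P>0$ such that, with $\cR=R+D^\top PD$,
\begin{equation}\label{eq:ARE}
A^\top P+PA+C^\top PC+Q=\Theta^\top\cR\Theta,\qquad \Theta=-\cR^{-1}(B^\top P+D^\top PC+S).
\end{equation}
Moreover, with $A_*=A+B\Theta$ and $C_*=C+D\Theta$, the equation $dx=A_*x\,dt+C_*x\,dW$ is exponentially stable in mean square. For $\mu\in\operatorname{spec}G$, let $\Pi(\mu)$ be the stabilizing solution of the deterministic Riccati equation
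\[
A_\mu^\top\Pi+\Pi A_\mu+C_\mu^\top PC_\mu+Q_\mu=\Theta(\mu)^\top\cR\Theta(\mu),\qquad
\Theta(\mu)=-\cR^{-1}(B^\top\Pi+D^\top PC_\mu+S).
\]
Then $\Pi(0)=P$ and $\Theta(0)=\Theta$. The stationary mean is determined by
\begin{equation}\label{eq:static}
\begin{cases}
A_G\bar x+B\bar a+b=0,\qquad \bar\varsigma:=C_G\bar x+D\bar a+\sigma,\\
A_G^\top\bar y+C_G^\top P\bar\varsigma+Q_G\bar x+S^\top\bar a=0,\\
R\bar a+S\bar x+B^\top\bar y+D^\top P\bar\varsigma=0 .
\end{cases}
\end{equation}

\begin{lemma}\label{l:graphon}
The operator $\wt\Theta:=\Theta(G)-\Theta$ has a bounded kernel, and $\mathcal L:=A_G+B\Theta(G)$ generates an exponentially stable semigroup. System \eqref{eq:static} has a unique solution in $L^2(I)$, and this solution is bounded.
\end{lemma}

\begin{proof}
By the implicit function theorem, $\Theta(\cdot)$ is smooth near the compact set $\operatorname{spec}G$. The matrices $A_\mu+B\Theta(\mu)$ form a compact family of Hurwitz matrices, so the spectral theorem gives the stability of $\mathcal L$. Write $\Theta(\mu)=\Theta+\mu\Theta'(0)+\mu^2\Upsilon(\mu)$ with $\Upsilon$ bounded on $\operatorname{spec}G$. The kernel of $G\Upsilon(G)G$ is bounded because $\int_IG(u,v)^2dv\le1$.

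System \eqref{eq:static} reads $\mathcal N(G)(\bar x,\bar a,\bar y)=\text{constant}$, where $\mathcal N$ is a matrix polynomial. For $\mu\in\operatorname{spec}G$, the matrix $\mathcal N(\mu)$ is the Lagrange matrix of a positive definite quadratic form under the surjective constraint $[A_\mu\ B]$. It is therefore invertible, which gives unique solvability. The solution is bounded because $\mathcal N(0)$ is invertible and $G$ maps $L^2$ into $L^\infty$.
\end{proof}

Let $\wt\Theta_N$ have blocks $N\int_{I_i\times I_j}\wt\Theta$. We define the \emph{graphon feedback} on the network by
\begin{equation}\label{eq:feedback}
\alpha^g=\bar a+\bT(X-\bar x),\qquad \bT=\Theta+\wt\Theta_N .
\end{equation}
The \emph{turnpike} is $X_{\infty,i}=\bar x_i+\check X_i$, $\alpha_{\infty,i}=\bar a_i+\Theta\check X_i$, where
\[
d\check X_i=A_*\check X_i\,dt+(C_*\check X_i+\bar\varsigma_i)dW_i,\qquad \check X_i(0)=0 .
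\]
The \emph{ergodic value} is $V_\infty=\int_I\{\cC(\bar x,G\bar x,\bar a)+\lan\bar\varsigma,P\bar\varsigma\ran\}du$.

\begin{remark}
Substitution shows that $\Lambda=\Pi(G)-P$ and $p=\bar y-\Pi(G)\bar x$ solve the algebraic system of \cite[Section 3.2]{BCJ}. The completion of squares in that paper then identifies $V_\infty$ as the optimal ergodic cost. Formula \eqref{eq:feedback} is its optimal feedback, with the means replaced by the observed states. Our proofs do not use this identification, and they do not need $\Lambda$ to be positive.
\end{remark}

\subsection{The turnpike on stable networks}

We say that a pair $(X,\alpha)$ on $[0,T]$, $T\ge1$, \emph{follows the turnpike} if
\begin{equation}\label{eq:TP}
\begin{gathered}
\EE\int_t^{t+1}\big(|X-X_\infty|_N^2+|\alpha-\alpha_\infty|_N^2\big)dt'\le K\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big)+\eps_N,\qquad 0\le t\le T-1,\\
|J_T(\alpha)-TV_\infty|\le K+\eps_NT .
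\end{gathered}
\end{equation}
Here $K$, $\lambda$ and the deterministic sequence $\eps_N\to0$ must not depend on $T$ or $t$.

\begin{lemma}\label{l:stable}
Let $(\sG,\bT')$ be a sequence of $K_1$-stable pairs. Suppose that $N^{-1}\|\sG\|_F^2\to0$ and that $|(\sG-\bar G)\phi|_N\to0$ uniformly over $\max_i|\phi_i|\le1$. Then the optimal pair on $\sG$ follows the turnpike for all $T\ge1$. If $\bT'=\bT$, so does the pair generated by \eqref{eq:feedback}.
\end{lemma}

\begin{proof}
The $\check X_i$ are independent and centered, with bounded second moments. Thus $\EE|\sG\check X|_N^2\le KN^{-1}\|\sG\|_F^2\to0$, and likewise $\EE|\wt\Theta_N\check X|_N^2\to0$, uniformly in time. For bounded $\phi$ we also have $|\sG\phi-G\phi|_N\to0$. Put $Y_\infty=\bar y+P\check X$ and $Z_\infty=P(C_*\check X+\bar\varsigma)$. By \eqref{eq:ARE} and \eqref{eq:static}, the process $(X_\infty,\alpha_\infty,Y_\infty,Z_\infty)$ solves \eqref{eq:opt} with sources that differ from $(b,\sigma,0)$ by $o(1)$ in $L^2$, uniformly in time. Apply Lemma \ref{l:weighted} to its difference from the optimal solution, with $w(t')=e^{-\lambda|t'-t|}$. This gives the first estimate in \eqref{eq:TP}.

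Under \eqref{eq:feedback}, the difference $X-X_\infty$ solves \eqref{eq:closed} with sources that are $o(1)$. The same weight gives the same estimate.

Finally, It\^o's formula and \eqref{eq:ARE} give
\[
\EE\int_0^T\cC(\check X_i,0,\Theta\check X_i)dt=T\lan\bar\varsigma_i,P\bar\varsigma_i\ran-\EE\lan\check X_i(T),P\check X_i(T)\ran .
\]
So the cost evaluated at $(X_\infty,G\bar x,\alpha_\infty)$ is $T(V_\infty+o(1))+O(1)$. Since $\sG$ is bounded, summing the square roots of the first estimate over unit intervals gives the second.
\end{proof}

\subsection{The star system}

Consider a center $0$ joined to leaves $1,\dots,k$. Put $s=\sqrt k/d$, and let $y=k^{-1/2}\sum_{j\ge1}x_j$. The leaves have independent noises, so their contribution to $y$ averages out. This leads to the \emph{star system} for $z=(x,y)\in\RR^{2n}$:
\begin{equation}\label{eq:star}
dx=(Ax+s\wt Ay+Ba)dt+(Cx+s\wt Cy+Da)dW,\qquad dy=(Ay+s\wt Ax+Ba')dt .
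\end{equation}
For $\Xi\in\RR^{2m\times2n}$, the feedback $(a,a')=(\Theta x,\Theta y)+\Xi z$ turns \eqref{eq:star} into $dz=\sA z\,dt+\sC z\,dW$. Let $\gamma(s,\Xi)$ be the largest real part of an eigenvalue of
\[
\Sigma\mapsto\sA\Sigma+\Sigma\sA^\top+\sC\Sigma\sC^\top
\]
on symmetric matrices. It is continuous in all parameters. By \cite{Damm}, $\gamma<\beta$ holds if and only if $\int_0^\infty e^{-\beta t}\EE|z|^2dt<\infty$ for all initial states. It is also equivalent to the existence of a solution $\mathsf P>0$ of $\sA^\top\mathsf P+\mathsf P\sA+\sC^\top\mathsf P\sC-\beta\mathsf P=-\bm I_{2n}$.

Set $\gamma_g(s)=\gamma(s,0)$ and $\gamma_o(s)=\inf_\Xi\gamma(s,\Xi)$. For $\bullet\in\{g,o\}$, define
\begin{equation}\label{eq:tau}
\tau_\bullet=\inf\Big\{\frac{s^2}{\gamma_\bullet(s)}:0\le s\le\bar s,\ \gamma_\bullet(s)>0\Big\},\qquad
\Phi_\bullet(\tau)=\sup_{0\le s\le\bar s}\big(\tau\gamma_\bullet(s)^+-s^2\big),
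\end{equation}
where $s$ is finite and $\inf\emptyset=\infty$. We have $\gamma_g(0)<0$. For $s\ge1$, the Lyapunov function $|x|^2+s^{2/3}|y|^2$ gives $\gamma_g(s)\le Ks^{4/3}$. Hence $0<\tau_g\le\tau_o$, the functions $\Phi_\bullet$ are finite, and $\Phi_\bullet(\tau)>0$ exactly when $\tau>\tau_\bullet$.

A \emph{design} is a right-continuous step function $s\mapsto\Xi(s)$ with finitely many jumps, which vanishes near $0$ and for large $s$. Let $\gamma_\Xi(s)$ be the larger of the values $\gamma(s,\Xi(s\pm))$. This function is upper semicontinuous. Put
\[
\Psi_\Xi(\tau)=\sup_{0\le s\le\bar s}\big(\tau\gamma_\Xi(s)-s^2\big).
\]
The zero design satisfies $\Psi_0\le\Phi_g$, and $\Psi_0(\tau)<0$ for $\tau<\tau_g$. A strict bound on $\gamma(s,\Xi)$ persists for nearby $s$. By compactness, we can therefore choose a design with $\Psi_\Xi(\tau)<0$ whenever $\tau<\tau_o$. For any $\tau,\delta>0$ we can likewise choose one with $\Psi_\Xi(\tau)<\Phi_o(\tau)+\delta$.

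\section{Estimates on sparse networks}\label{s:estimates}

\subsection{Decomposition of the graph}

Fix $q\ge4$ and $\eta=1/(2q)$. For $M\in\{1,2,4,\dots\}$, an \emph{$M$-hub} is a vertex of degree greater than $Md^{1+\eta}$. An $M$-hub $v$ is \emph{bad} if the degrees of the $M$-hubs within distance two of $v$, including $v$, sum to more than $M^2d^2$. Otherwise it is \emph{good}. We obtain $G^M$ from $G_N$ by deleting the edges at bad $M$-hubs, and the \emph{core} $G^{M,c}$ by deleting the edges at all $M$-hubs. A bad $2M$-hub is a bad $M$-hub, and $G^M=G_N$ for large $M$.

\begin{lemma}\label{l:degrees}
Fix $s,\eps>0$. The following statements hold w.h.p.
\begin{itemize}
\item[(a)] We have $\sum_v\deg v\le2Nd$. The $1$-hubs and their neighbors number at most $Ne^{-10d}$. If there is a $1$-hub, any two vertices have at most two common neighbors.
\item[(b)] For every $M$, there are at most $Ne^{-\eta M^2L/5}$ bad $M$-hubs.
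\item[(c)] The vertices of degree at least $s^2d^2$ and their neighbors number at most $Ne^{-(s^2-\eps)L}$.
\item[(d)] If $s<\bar s$, at least $Ne^{-(s^2+\eps)L}$ vertices have degree within $2d^{3/2}$ of $s^2d^2$.
\end{itemize}
\end{lemma}

\begin{proof}
A sum of independent indicators with mean at most $\mu$ is at least $k$ with probability at most $(e\mu/k)^k$. This and Markov's inequality give (c) and the bound on the hubs in (a). The bound on the total degree follows from Chebyshev's inequality. If $d\ge\log N$, there are no hubs. Otherwise the expected number of copies of $K_{2,3}$ is at most $N^5(d/N)^6\to0$.

For (b), let $v$ be bad. Choose a minimal set of $M$-hubs within distance two of $v$ whose degrees sum to more than $M^2d^2$. It has at most $Md^{1-\eta}+1$ elements. It therefore lies, together with $v$, in a subtree with at most $j=5Md^{1-\eta}$ vertices. At least $M^2d^2/3$ further edges meet this tree. By Cayley's formula, the expected number of such subtrees containing $v$ is at most $j(ed)^j$. The further edges are independent of the tree, and their expected number is at most $jd$. For large $N$, uniformly in $M$, the probability that $v$ is bad is thus at most
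\[
j(ed)^j(15e\,d^{-\eta})^{M^2d^2/3}\le e^{-\eta M^2L/4}.
\]
Markov's inequality and a union bound over $M$ give (b).

For (d), note that $\bar s>0$ implies $d^2\le K\log N$. Split the vertices into $V_1,V_2$ with $\sum_{V_1\times V_2}\bar G_{ij}\ge2cN$. At least $cN$ vertices of $V_1$ then have expected degree at least $cd$ into $V_2$. Each of them has exactly $k=\lfloor s^2d^2\rfloor$ neighbors in $V_2$ with probability at least
\[
e^{-2d}(cd-kd/N)^k/k!=e^{-(s^2+o(1))L}.
\]
These events are independent, and their expected number diverges because $s<\bar s$. Given the edges between $V_1$ and $V_2$, each such vertex has more than $d^{3/2}$ neighbors in $V_1$ with probability at most $d^{-1/2}$. By Markov's inequality, w.h.p.\ this removes at most half of them.
\end{proof}

We use the following case of \cite[Theorem 2.1]{LLV}. Suppose that the edges of a graph on $N$ vertices are independent, with probabilities at most $d/N$. Then, with probability at least $1-N^{-1}$, the following holds for every set of at most $10N/d$ vertices. If the edges at these vertices are deleted and the remaining maximal degree is $d'$, the resulting adjacency matrix differs from the original expected one by at most $K(\sqrt d+\sqrt{d'})$ in operator norm. From now on we work on this event and on the events of Lemma \ref{l:degrees}.

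Join each good $M$-hub $v$ to those of its neighbors that are not $M$-hubs and are adjacent to no other $M$-hub. This gives disjoint stars, with $k_v$ leaves and \emph{parameter} $s_v=\sqrt{k_v}/d$. Let $F$ be their adjacency matrix divided by $d$, and write
\[
G^{M,c}=\bar G+H_0,\qquad G^M=\bar G+H_0+H_1+F .
\]
Put $h_v=k_v/(Md)$ at the centers and $h_i=1$ elsewhere. Define the weighted norm
\[
\|x\|_{p,\beta,h}^p=N^{-1}\sum_ih_i^{2-p}[x_i]_\beta^p .
\]

\begin{lemma}\label{l:decomposition}
For large $N$ and all $M$, we have $\deg v-3Md^{1-\eta}\le k_v\le\deg v$, $s_v\le M$ and $1\le h_i\le Md$. The matrices $H_0$ and $H_1$ have norm at most $KMd^{-2\eta/q}$ for both $\|\cdot\|_{2,\beta}$ and $\|\cdot\|_{q,\beta,h}$. The same bound holds for $H_0$ in the unweighted norm $\|\cdot\|_{q,\beta}$.
\end{lemma}

\begin{proof}
At most $Md^{1-\eta}$ hubs lie within distance two of a good hub. By Lemma \ref{l:degrees}(a), a good hub therefore loses at most $3Md^{1-\eta}$ neighbors. This gives the first assertions. It also shows that the graph of $H_1$ has maximal degree at most $3Md^{1-\eta}$, so $\|H_1\|_{op}\le3Md^{-\eta}$.

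The good hubs adjacent to any given vertex are within distance two of one another, so their degrees sum to at most $M^2d^2$. Hence $(H_1h)_i\le4M\le4Mh_i$.

By \cite{LLV}, $\|H_0\|_{op}\le KMd^{(\eta-1)/2}$. The stars are disjoint, so $\sum_ih_i\le2N$, and the core avoids the hubs. Hence $\sum_j|(H_0)_{ij}|h_j\le Md^\eta+2$.

For $H=H_0,H_1$, these are bounds for the matrix $(h_i^{-1}H_{ij}h_j)$ on $L^2$ and $L^\infty$ of the measure with masses $h_i^2$. They remain valid for Hilbert-space-valued functions. By the Riesz--Thorin theorem, the norms on $L^q$ are at most $KMd^{\eta-1/q}=KMd^{-\eta}$ and $4Md^{-2\eta/q}$, respectively. The argument for $H_0$ also works with $h\equiv1$.
\end{proof}

In particular, $\|G^M\|_{op}\le KM$. A bad $M$-hub that is not a bad $2M$-hub has degree at most $4M^2d^2$. Consequently,
\begin{equation}\label{eq:support}
G^{2M}-G^M\ \text{ is supported on at most }\ 5M^2d^2Ne^{-\eta M^2L/5}\ \text{ vertices}.
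\end{equation}

\subsection{Stability estimates}

A design acts on a star with parameter $s$ as follows. Let $z=(x_0,k^{-1/2}\sum_{j\ge1}x_j)$ and $\Xi(s)z=(a_1,a_2)$. The center receives the additional control $a_1$, and each leaf receives $k^{-1/2}a_2$. This defines a matrix $\bX$, bounded in operator norm and supported on the stars. For \eqref{eq:closed} we measure the data by
\[
\fa_i=(\EE|x_i(0)|^2)^{1/2}+[f_i]_\beta+[g_i]_\beta,\qquad \|\fa\|_{p,\beta}^p=N^{-1}\sum_i\fa_i^p .
\]

\begin{lemma}\label{l:star}
Let $(A_*,C_*,\wt A,\wt C,s,\Xi)$ range over a compact set on which $\gamma(s,\Xi)<\beta$ and $\gamma(0,0)<\beta$, and on which $\Xi=0$ for small $s$. Consider \eqref{eq:closed} on one star with edge weight $s/\sqrt k$, $s>0$, and feedback $\Theta+\bX$. For $k$ large, $p\in\{2,q\}$ and $h_0=s\sqrt k$,
\[
h_0^{2-p}[x_0]_\beta^p+\sum_{j\ge1}[x_j]_\beta^p\le K\Big(h_0^{2-p}\fa_0^p+\sum_{j\ge1}\fa_j^p\Big).
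\]
An isolated vertex with feedback $\Theta$ satisfies $[x_i]_\beta\le K\fa_i$.
\end{lemma}

\begin{proof}
We drop the subscript $\beta$. The last claim follows from the Lyapunov equation for $s=0$ and It\^o's formula. Applied to a leaf, it gives
\begin{equation}\label{eq:leaf}
[x_j]\le K\big\{\fa_j+k^{-1/2}(s[x_0]+\|\Xi\|_{op}[z])\big\}.
\end{equation}
Let $\hat\fa=(\sum_{j\ge1}\fa_j^2)^{1/2}$ and $\mathfrak e=\fa_0+s\hat\fa$. We claim that
\begin{equation}\label{eq:starclaim}
[x_0]\le K\mathfrak e,\qquad [x_j]\le K(\fa_j+s\mathfrak e/\sqrt k).
\end{equation}

If $s$ is small, then $\Xi=0$. Treating the center as an isolated vertex and using \eqref{eq:leaf}, we get $[x_0]\le K(\fa_0+s\hat\fa+s^2[x_0])$. The last term can be absorbed, which proves \eqref{eq:starclaim}.

Now let $s$ be bounded away from zero. The process $z$ solves the closed-loop star system with two additions. The first consists of sources of size at most $K(\fa_0+\hat\fa)$. The second is a martingale in the $y$-component. It is orthogonal to $W_0$, and its quadratic variation has density at most $Kk^{-1}(|z|^2+\sum_{j\ge1}(|x_j|^2+|g_j|^2))$. The Lyapunov equation of the star system and \eqref{eq:leaf} give
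\[
[z]^2\le K(\fa_0+\hat\fa)^2+Kk^{-1}[z]^2 .
\]
This proves \eqref{eq:starclaim} for large $k$.

By \eqref{eq:starclaim}, the left-hand side in the lemma is at most $K\sum_{j\ge1}\fa_j^p+K(h_0^2+ks^{2p})(\mathfrak e/h_0)^p$. We conclude using $ks^{2p}\le Kh_0^2\le Kk$, the identity $\mathfrak e/h_0=\fa_0/h_0+\hat\fa/\sqrt k$, and $k(\hat\fa/\sqrt k)^p\le\sum_{j\ge1}\fa_j^p$.
\end{proof}

\begin{proposition}\label{p:gain}
For large $N$ and every $T$, solutions of \eqref{eq:closed} satisfy
\begin{equation}\label{eq:gain}
\|x\|_{2,\beta}\le K\|\fa\|_{2,\beta},\qquad \|x\|_{q,\beta}\le KMd\,\|\fa\|_{q,\beta}
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(i)] The level $M$, a design $\Xi$ and numbers $s_1,\beta\ge0$ are fixed, with $\gamma_\Xi<\beta$ on $[0,s_1]$. The matrix $\sG$ is $G^{M,c}$ or $G^{M,c}+H_1+F'$, where $F'$ consists of the stars with parameter at most $s_1$. The feedback is $\bT+\bX$, with $\bX$ acting on the stars of $F'$ only.
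\item[(ii)] A number $\delta_0>0$ is fixed, $M\ge M_0(\delta_0)$, $\beta=\delta_0M^2$, $\sG=G^M$, and the feedback is $\bT$. Here $K$ and the required size of $N$ do not depend on $M$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\Gamma_A=\wt A\bar G+B\wt\Theta_N$ and $\Gamma_C=\wt C\bar G+D\wt\Theta_N$, and let $\Gamma$ denote either matrix. Its blocks are $O(1/N)$, so
\begin{equation}\label{eq:smoothing}
\max_i[(\Gamma x)_i]_\beta\le K\|x\|_{2,\beta}.
\end{equation}

\textit{Step 1}: We first take $\sG=\bar G$ and feedback $\bT$. Viewed as an operator on $L^2(I)$, the matrix $\bA_0=A_*+\Gamma_A$ converges in norm to $\mathcal L$. Thus $\|e^{t\bA_0}\|_{op}\le Ke^{-ct}$. Since
\[
e^{t\bA_0}e_i=e_ie^{tA_*}+\int_0^te^{(t-t')\bA_0}\Gamma_Ae_ie^{t'A_*}dt',
\]
we obtain $\|\Gamma e^{t\bA_0}e_i\|_{op}\le KN^{-1/2}e^{-ct}$. Variation of constants and It\^o's isometry now give
\[
\|\Gamma x\|_{2,\beta}\le K\|\fa\|_{2,\beta}+KN^{-1/2}\|x\|_{2,\beta}.
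\]
Treating all vertices as isolated gives $\|x\|_{2,\beta}\le K(\|\fa\|_{2,\beta}+\|\Gamma_Ax\|_{2,\beta}+\|\Gamma_Cx\|_{2,\beta})$. Together these prove the first bound in \eqref{eq:gain} for this system.

\textit{Step 2}: In case (i), let $U$ be the vertex set of $F'$, so that $|U|=o(N)$. Regard the terms containing $\Gamma$, $H_0$ and $H_1$ as sources. Lemmas \ref{l:decomposition} and \ref{l:star}, together with \eqref{eq:smoothing}, give
\[
\|1_Ux\|_{2,\beta}\le K\|\fa\|_{2,\beta}+o(1)\|x\|_{2,\beta}.
\]
Next regard the terms containing $F'$, $\bX$, $H_0$ and $H_1$ as sources. Step 1 gives
\[
\|x\|_{2,\beta}\le K\|\fa\|_{2,\beta}+K\|1_Ux\|_{2,\beta}+o(1)\|x\|_{2,\beta}.
\]
This proves the first bound. For the second, use the first choice of sources and sum Lemma \ref{l:star}, with $p=q$, over all stars and isolated vertices. Since $h_v=s_v\sqrt{k_v}/M$ and $h\ge1$, we get
\[
\|x\|_{q,\beta,h}\le K\|\fa\|_{q,\beta}+K\|x\|_{2,\beta}+o(1)\|x\|_{q,\beta,h}.
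\]
It remains to note that $\|x\|_{q,\beta}\le Md\,\|x\|_{q,\beta,h}$.

\textit{Step 3}: In case (ii), use the time variable $M^2t$. The discount becomes $\delta_0$, the interaction matrix becomes $G^M/M$, and the coefficients become
\[
(A_*/M^2,\ C_*/M,\ \wt A/M,\ \wt C).
\]
The stars now have parameters $s_v/M\le1$, and $h_v$ is exactly the weight in Lemma \ref{l:star}. At $M=\infty$ we have $\sA=0$ and $\sC^2=0$, so the growth rate is zero. Lemma \ref{l:star} therefore applies uniformly for large $M$. The terms containing $H_0$ and $H_1$ have norm $o(1)$ uniformly in $M$, and those containing $\Gamma$ have norm $O(1/M)$. Both can be absorbed, for $p=2$ and for $p=q$. Returning to the original time variable gives \eqref{eq:gain}.
\end{proof}

Taking $s_1=\beta=0$ in (i) shows that $(G^{M,c},\bT)$ is $K_1$-stable for each fixed $M$. The other hypotheses of Lemma \ref{l:stable} hold for both $G^{M,c}$ and $G^M$, by Lemma \ref{l:degrees}(a), Lemma \ref{l:decomposition} and \eqref{eq:holder}.

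\subsection{Comparison with the core}

The next proposition transfers a trajectory from the core to the full network.

\begin{proposition}\label{p:comparison}
Fix $\tau,\delta>0$ and a design $\Xi$. There is $q\ge4$ such that the following holds w.h.p.\ for each sufficiently large fixed $M$. Let $T\le\tau L$, and let $x^c$ solve \eqref{eq:closed} for $(G^{M,c},\bT)$ with arbitrary data $(x(0),f,g)$. Then there is an adapted process $\hat\alpha$ such that the solution $x$ for $(G_N,\bT)$ with data $(x(0),f+B\hat\alpha,g+D\hat\alpha)$ satisfies
\begin{equation}\label{eq:comparison}
\|x-x^c\|^2+\|G_Nx-G^{M,c}x^c\|^2+\|\hat\alpha\|^2\le\big(e^{-d}+e^{(\Psi_\Xi(\tau)+\delta)L}\big)\|\fa\|_{q,0}^2 .
\end{equation}
If $\Xi=0$, then $\hat\alpha=0$, and the solution $x^M$ for $(G^M,\bT)$ satisfies $\|x-x^M\|^2\le e^{-d}\|\fa\|_{q,0}^2$. Moreover, for every process $\phi$,
\begin{equation}\label{eq:small}
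\|(G_N-G^{M,c})\phi\|\le e^{-d}\|\phi\|_{q,0}.
\end{equation}
\end{proposition}

\begin{proof}
Normalize $\|\fa\|_{q,0}=1$. The function $\gamma_\Xi$ is upper semicontinuous and at most $K(1+s^{4/3})$. We can thus choose $q$ large and $\eps$ small, with $(\tau+2)\eps<\delta/2$, so that
\begin{equation}\label{eq:choice}
\tau\gamma_\Xi(s)-(1-2/q)s^2\le\Psi_\Xi(\tau)+\delta/2,\qquad 0\le s\le\bar s+\eps .
\end{equation}
Put $\delta_0=\eta/(80\tau)$. Take $M\ge M_0(\delta_0)$ so large that $\gamma_\Xi+\eps\le\delta_0M^2$ on $[0,M]$.

\textit{Step 1}: We add the stars of level $M$. Choose $0=s_0<\dots<s_{l_*}=\min(M,\bar s+\eps)$ with $s_{l+1}^2-s_l^2\le\eps$. Let $\sG_0=G^{M,c}$ and $\bX_0=0$. For $l\ge1$, let $\sG_l$ consist of $G^{M,c}+H_1$ and the stars with parameter at most $s_l$, and let $\bX_l$ act on those stars. By Lemma \ref{l:degrees}(c), $\sG_{l_*}=G^M$. Let $x^{(l)}$ solve \eqref{eq:closed} for $(\sG_l,\bT+\bX_l)$ with the given data.

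Put $\gamma_l=\max_{s\le s_l}\gamma_\Xi(s)$. Set $\beta_l=0$ if $\gamma_l<0$, and $\beta_l=\gamma_l+\eps$ otherwise. The matrices $\sG_{l+1}-\sG_l$ and $\bX_{l+1}-\bX_l$ are bounded. They are supported on a set $U_l$ with
\[
|U_l|/N\le\min\big(e^{-10d},\,e^{-(s_l^2-\eps)L}\big).
\]
The difference $x^{(l+1)}-x^{(l)}$ starts at zero. It solves the equation of index $l+1$, with sources obtained by applying these two matrices to $x^{(l)}$. Use the first bound in \eqref{eq:gain} for this difference, then \eqref{eq:holder}, and then the second bound in \eqref{eq:gain} for $x^{(l)}$. With discount $\beta_{l+1}$ throughout, we obtain
\begin{equation}\label{eq:step}
\|x^{(l+1)}-x^{(l)}\|^2\le Kd^2e^{\beta_{l+1}T}(|U_l|/N)^{1-2/q}.
\end{equation}
The increments of $\sG_lx^{(l)}$ and of $\bX_lx^{(l)}$ satisfy the same bound.

If $\beta_{l+1}=0$, the right-hand side of \eqref{eq:step} is at most $Kd^2e^{-5d}$. Otherwise choose $s\le s_{l+1}$ with $\gamma_\Xi(s)=\gamma_{l+1}$. Then $s_l^2\ge s^2-\eps$, and by \eqref{eq:choice} the right-hand side is at most
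\[
Kd^2\exp\big\{\big(\Psi_\Xi(\tau)+\delta/2+(\tau+2)\eps\big)L\big\}.
\]
The number of steps is fixed. Put $\hat\alpha=\bX_{l_*}x^{(l_*)}$. Since the stars have at most $M^2d^2+1$ vertices, \eqref{eq:gain} also gives $\|\hat\alpha\|_{q,\delta_0M^2}\le d^K$.

\textit{Step 2}: We restore the remaining edges. For dyadic $M'\ge M$, let $x^{M'}$ solve \eqref{eq:closed} for $(G^{M'},\bT)$ with data $(x(0),f+B\hat\alpha,g+D\hat\alpha)$. Thus $x^M=x^{(l_*)}$, and $x^{M'}=x$ for large $M'$. Repeat the argument for \eqref{eq:step}, now using Proposition \ref{p:gain}(ii) and \eqref{eq:support}. Since $1-2/q\ge1/2$,
\[
\|x^{2M'}-x^{M'}\|^2\le(M'd)^K\exp\big\{(4\delta_0\tau-\eta/10)M'^2L\big\}\le e^{-\eta M'^2L/30}.
\]
The increments of $G^{M'}x^{M'}$ satisfy the same bound. The square roots of these bounds sum to $o(e^{-d})$. Adding the increments of both steps proves \eqref{eq:comparison} and the assertion about $x^M$.

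Finally, $G_N-G^{M,c}=(G^M-G^{M,c})+\sum_{M'\ge M}(G^{2M'}-G^{M'})$. Applying \eqref{eq:holder} to each term, with Lemma \ref{l:degrees}(a) and \eqref{eq:support}, gives \eqref{eq:small}.
\end{proof}

\section{Main results}\label{s:main}

\subsection{Lifetime of the graphon feedback}

Recall that $L=d^2\log d$, and that $\tau_\bullet$ and $\Phi_\bullet$ are defined in \eqref{eq:tau}.

\begin{theorem}\label{t:feedback}
In the setting of Section \ref{s:finite}, suppose that Assumptions \ref{a:cost} and \ref{a:stab} hold. Let $X^g$ be the state of the network under the graphon feedback $\alpha^g$.
\begin{itemize}
\item[(i)] If $\tau<\tau_g$, then w.h.p.\ $(X^g,\alpha^g)$ satisfies \eqref{eq:TP} for all $1\le T\le\tau L$.
\item[(ii)] For every $\tau>0$,
\[
\frac1L\log\big(1+J_{\tau L}(\alpha^g)\big)\longrightarrow\Phi_g(\tau)\quad\text{in probability}.
\]
In particular, if $\tau>\tau_g$, then $J_{\tau L}(\alpha^g)/(\tau L)\to\infty$ in probability.
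\item[(iii)] If $\bar s<\infty$ and $\gamma_g<0$ on $[0,\bar s]$, then w.h.p.\ \eqref{eq:TP} holds for all $T\ge1$. This always applies when $\bar s=0$.
\end{itemize}
\end{theorem}

\begin{proof}
The process $X^g$ solves \eqref{eq:closed} for $(G_N,\bT)$ with bounded deterministic sources, so $\|\fa\|_{q,0}\le K\sqrt T$. Apply Proposition \ref{p:comparison} with $\Xi=0$. The corresponding pair on the core follows the turnpike by Lemma \ref{l:stable}.

If $\tau<\tau_g$, choose $\delta$ with $\Psi_0(\tau)+\delta<0$. The right-hand side of \eqref{eq:comparison} is then at most $KLe^{-d}$, and the two costs differ by at most $KLe^{-d/2}$. Both quantities tend to zero, which proves (i).

For general $\tau$, \eqref{eq:comparison} gives $J_{\tau L}(\alpha^g)\le KLe^{(\Phi_g(\tau)+\delta)L}$ for every $\delta>0$. Since $J_T\ge c_0\|X^g\|^2$, Proposition \ref{p:lower} below gives the matching lower bound. This proves (ii).

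For (iii), choose $\eps>0$ with $\gamma_g<0$ on $[0,\bar s+\eps]$. By Lemma \ref{l:degrees}(b) and (c), for a large fixed $M$ we have $G_N=G^M$ w.h.p., and all stars have parameter at most $\bar s+\eps$. Proposition \ref{p:gain}(i) with $\beta=0$ shows that $(G_N,\bT)$ is $K_1$-stable. Now apply Lemma \ref{l:stable}.
\end{proof}

\subsection{Turnpike property of the optimal pair}

The following assumption is used only for the lower bound on the optimal value.

\begin{assumption}\label{a:structure}
One of the following conditions holds.
\begin{itemize}
\item[(a)] There is a subspace $\mathcal V\subset\RR^n$ that is invariant under $A,\wt A,C,\wt C$ and contains the ranges of $B$ and $D$. For every $s\ge0$, the star system restricted to $\mathcal V\times\mathcal V$ is mean-square stabilizable.
\item[(b)] We have $C=\wt C=0$ and $D=0$. The rank of $[B,A_\mu B,\dots,A_\mu^{n-1}B]$ does not depend on $\mu\in\RR$.
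\end{itemize}
\end{assumption}

\begin{theorem}\label{t:optimal}
In the setting of Section \ref{s:finite}, suppose that Assumptions \ref{a:cost} and \ref{a:stab} hold. Let $(X_T,\alpha_T)$ be the optimal pair of the network problem on $[0,T]$.
\begin{itemize}
\item[(i)] If $\tau<\tau_o$, then w.h.p.\ $(X_T,\alpha_T)$ satisfies \eqref{eq:TP} for all $1\le T\le\tau L$.
\item[(ii)] For all $\tau,\delta>0$, w.h.p.\ $V_{\tau L}\le e^{(\Phi_o(\tau)+\delta)L}$. If Assumption \ref{a:structure} also holds, then
\[
\frac1L\log(1+V_{\tau L})\longrightarrow\Phi_o(\tau)\quad\text{in probability}.
\]
In that case, for $\tau>\tau_o$, w.h.p.\ no admissible pair satisfies \eqref{eq:TP} on $[0,\tau L]$.
\item[(iii)] If $\bar s<\infty$ and $\gamma_o<0$ on $[0,\bar s]$, then w.h.p.\ $(X_T,\alpha_T)$ satisfies \eqref{eq:TP} for all $T\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), choose a design and $\delta>0$ with $\Psi_\Xi(\tau)+\delta<0$. Take $q$ and $M$ from Proposition \ref{p:comparison}, and write $G^c=G^{M,c}$. Let $\zeta^c=(X^c,\alpha^c,Y^c,Z^c)$ be the optimal solution on the core, with value $V_T^c$. It follows the turnpike by Lemma \ref{l:stable}.

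\textit{Step 1}: We show that $\|\zeta^c\|_{q,0}\le K\sqrt T$. Lemma \ref{l:weighted} gives $\|\zeta^c\|\le K\sqrt T$. The $i$th component of $\zeta^c$ solves the one-agent version of \eqref{eq:opt}, with $\sG=0$ and with the interaction terms as sources. Applying Lemma \ref{l:weighted} to that system gives
\[
[\zeta_i^c]_0\le K\big(\sqrt T+[(G^c\zeta^c)_i]_0+[((G^c)^2\zeta^c)_i]_0\big).
\]
Since $G^c=\bar G+H_0$, Lemma \ref{l:decomposition} gives $\|G^c\phi\|_{q,0}\le\|\phi\|+o(1)\|\phi\|_{q,0}$. The claim follows by taking $\ell^q$ norms and absorbing.

\textit{Step 2}: We transfer this solution to the network. Put $\alpha'=\alpha^c-\bT X^c$. Then $X^c$ solves \eqref{eq:closed} for $(G^c,\bT)$ with sources $(B\alpha'+b,D\alpha'+\sigma)$, and $\|\fa\|_{q,0}\le K\sqrt T$ by Step 1. Take $x$ and $\hat\alpha$ from Proposition \ref{p:comparison}. The control $\bT x+\alpha'+\hat\alpha$ is admissible on $G_N$ and has state $x$. By \eqref{eq:comparison},
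\begin{equation}\label{eq:upper}
V_T\le V_T^c+KTe^{-d/2}.
\end{equation}
In particular, $\|X_T\|^2\le KT$.

\textit{Step 3}: We compare the two optimizers. Put $\Delta=G_N-G^c$. The difference $(X_T-X^c,\alpha_T-\alpha^c)$ solves the state equation on the core, starting at zero, with sources $(\wt A\Delta X_T,\wt C\Delta X_T)$. Expand the cost around $(X^c,G^cX^c,\alpha^c)$ and evaluate the linear term with \eqref{eq:duality}. Assumption \ref{a:cost} then gives
\[
V_T-V_T^c\ge c_0\big(\|X_T-X^c\|^2+\|\alpha_T-\alpha^c\|^2\big)+2\EE\int_0^T\lan\Delta\psi,X_T\ran_Ndt,
\]
where $\psi=\wt A^\top Y^c+\wt C^\top Z^c+\frac12\wt Q^\top X^c+\check QG^cX^c$. By Step 1 and \eqref{eq:small}, the last term is at most $KTe^{-d}$ in absolute value. Together with \eqref{eq:upper}, this yields
\[
|V_T-V_T^c|+\|X_T-X^c\|^2+\|\alpha_T-\alpha^c\|^2\le KLe^{-d/2}\longrightarrow0 .
\]
This proves (i).

For the upper bound in (ii), choose a design with $\Psi_\Xi(\tau)$ less than $\Phi_o(\tau)+\delta/2$. Apply Proposition \ref{p:comparison}, with $\delta/4$, to the core solution under the graphon feedback. The lower bound is Proposition \ref{p:lowerall} below. For (iii), compactness gives a design with $\gamma_\Xi<0$ on $[0,\bar s+\eps]$. The proof of Theorem \ref{t:feedback}(iii) then applies with feedback $\bT+\bX$.
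\end{proof}

\subsection{Examples}

The two lifetimes can be finite and different. Take $n=2$, $m=1$, $\cC=|x|^2+a^2$ and
\[
A=\operatorname{diag}(0,-1),\qquad \wt A=\operatorname{diag}(\kappa_1,\kappa_2),\qquad B=(1,0)^\top,\qquad C=\wt C=0,\qquad D=0,
\]
with $0<\kappa_2<\min(\kappa_1,1)$. Assumptions \ref{a:cost}--\ref{a:structure} hold for every $G$. We find $\gamma_g(s)=2(\kappa_1s-1)$ and $\gamma_o(s)=2(\kappa_2s-1)$. If $\bar s=\infty$, then
\[
\tau_g=2/\kappa_1^2,\quad \Phi_g(\tau)=(\kappa_1^2\tau^2-2\tau)^+,\qquad
\tau_o=2/\kappa_2^2,\quad \Phi_o(\tau)=(\kappa_2^2\tau^2-2\tau)^+ .
\]
For $T=\tau L$ with $\tau<\tau_g$, the graphon feedback is asymptotically optimal in average cost. For $\tau_g<\tau<\tau_o$, its cost explodes while the optimal control still follows the turnpike. For $\tau>\tau_o$, every control fails.

Noise can shorten the lifetime. Take $n=m=1$, $A=C=D=0$, $B=1$, $\cC=x^2+a^2$, $\wt A=\kappa>0$ and $\wt C=\varkappa$. Then $\gamma_g(s)+2$ is the largest real root of
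\[
\rho^3=4\kappa^2s^2\rho+2\kappa^2\varkappa^2s^4 .
\]
Thus $\gamma_g(s)>0$ exactly when $\kappa^2s^2(1+\varkappa^2s^2/4)>1$. If $0<\bar s<1/\kappa$ and $\varkappa$ is large, then $\tau_g<\infty$, although the drift of the star system is stable for every $s\le\bar s$.

\begin{remark}
The closed-loop drift of the star system has the eigenvalues of $A_*\pm s\wt A$. If $\wt A$ has an eigenvalue off the imaginary axis, then $\gamma_g(s)\ge cs$ for large $s$, so $\tau_g<\infty$ whenever $\bar s=\infty$. We do not claim that $\tau_o$ is sharp without Assumption \ref{a:structure}. A star that cannot be stabilized in isolation might then be controlled through its weak coupling to the rest of the graph.
\end{remark}

\section{Lower bounds on the growth of the state}\label{s:lower}

Fix $0<s<\bar s$ and $\eps>0$ with $s^2+2\eps<\bar s^2$. By Lemma \ref{l:degrees}(b), (d) and Lemma \ref{l:decomposition}, for each sufficiently large fixed $M$, w.h.p.\ the graph $G^M$ contains at least
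\begin{equation}\label{eq:nu}
\nu:=Ne^{-(s^2+\eps)L}\ge e^{\eps L}
\end{equation}
stars with parameter $s+o(1)$, and the number of bad $M$-hubs is $o(\nu)$. Put $J=H_0+H_1+F$. By Weyl's inequality, $J$ has at least $\nu$ eigenvalues within $o(1)$ of $s$, and at least $\nu$ within $o(1)$ of $-s$.

The drift of the closed-loop network is not normal, so a small perturbation could in principle suppress its growth. The next lemma rules this out. It uses the logarithmic convexity argument of \cite{AN}.

\begin{lemma}\label{l:drift}
Let $\bA=A_*+\wt AJ+\Gamma_A$, where $J$ is symmetric and $\|J\|_{op}+\|\Gamma_A\|_F\le K_2$. Let $\beta>0$. Suppose that, for at least $\nu$ eigenvalues $\mu$ of $J$, the matrix $A_*+\mu\wt A$ has an eigenvalue with real part at least $\beta/2$. Then, for all $t$ above a constant,
\[
\|e^{t\bA}\|_F^2\ge c\,(\nu-Kt^{2n+1})\,t^{2-2n}e^{\beta t}.
\]
\end{lemma}

\begin{proof}
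Write $\Gamma_A=\Gamma_1+\Gamma_2$ with $\operatorname{rank}\Gamma_1\le Kt^{2n}$ and $\|\Gamma_2\|_{op}\le t^{-n}$. Put $\bA_1=\bA-\Gamma_1$. Diagonalize $J$, put each block $A_*+\mu\wt A$ in complex Schur form, and conjugate it by $\operatorname{diag}(1,t^{-1},\dots,t^{1-n})$. This produces a matrix $\mathbf V$ with $\|\mathbf V\|_{op}\le1$, $\|\mathbf V^{-1}\|_{op}\le t^{n-1}$ and
\[
\mathbf V^{-1}\bA_1\mathbf V=\mathcal D+E,\qquad \mathcal D\text{ diagonal},\qquad \|E\|_{op}\le K/t .
\]
Let $\dot z=(\mathcal D+E)z$, and put $\mathcal H=\operatorname{Re}\mathcal D$ and $\varrho=\lan z,\mathcal Hz\ran/|z|^2$. Then
\[
\dot\varrho=\frac{2|(\mathcal H-\varrho)z|^2+2\operatorname{Re}\lan(\mathcal H-\varrho)z,Ez\ran}{|z|^2}\ge-\tfrac12\|E\|_{op}^2,\qquad
(\log|z|)^{\displaystyle\cdot}\ge\varrho-\|E\|_{op}.
\]
If $z(0)$ is supported on the coordinates where $\mathcal H\ge\beta/2$, it follows that $|z(t)|\ge ce^{\beta t/2}|z(0)|$. Hence $|e^{t\bA_1}x|\ge ct^{1-n}e^{\beta t/2}|x|$ on a subspace of dimension at least $\nu$.

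Choose an integer $j_0\le Kt$ such that the Taylor polynomials of degree $j_0$ approximate both $e^{t\bA}$ and $e^{t\bA_1}$ to within $1/2$. The conditions $\Gamma_1\bA_1^jx=0$ for $0\le j<j_0$ define a subspace of codimension at most $Kt^{2n+1}$. On it, $\bA^jx=\bA_1^jx$ for $j\le j_0$, so $|e^{t\bA}x-e^{t\bA_1}x|\le|x|$. Intersecting the two subspaces proves the lemma.
\end{proof}

\begin{proposition}\label{p:lower}
Let $T=\tau L$ with $\Phi_g(\tau)>0$. For every $\delta>0$, w.h.p.\ $\|X^g\|^2\ge e^{(\Phi_g(\tau)-\delta)L}$.
\end{proposition}

\begin{proof}
We may assume that $\delta<\Phi_g(\tau)$. By continuity, choose $0<s<\bar s$, $0<\beta<\gamma_g(s)$ and $\eps$ as in \eqref{eq:nu} with
\[
\tau\beta-s^2-\eps>\Phi_g(\tau)-\delta .
\]
By Proposition \ref{p:comparison}, it suffices to treat the solution $X^M$ on $G^M$ for a large fixed $M$. Let $\bA$ and $\bC$ be its closed-loop matrices, which are bounded. Let $x$ solve $dx=\bA x\,dt+\bC x\cdot dW$ from an independent standard Gaussian initial state. Conditionally on $W$, the state $X^M(t)$ is affine in $\xi$. Thus \eqref{eq:initial} and Jensen's inequality give
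\[
\EE|X^M(t)|^2\ge K_0^{-1}\EE|x(t)|^2\ge K_0^{-1}\|e^{t\bA}\|_F^2 .
\]
It is therefore enough to prove
\begin{equation}\label{eq:goal}
\EE\int_0^T|x|^2dt\ge\nu\,T^{-K}e^{\beta T}.
\end{equation}
Let $\sA,\sC$ be the matrices of the star system for $\Xi=0$, and let $\gamma_d$ be twice the largest real part of an eigenvalue of $\sA$.

\textit{Case 1}: $\gamma_d>\beta$. Lemma \ref{l:drift} applies for $t\in[T-1,T]$. Since $\nu\ge e^{\eps L}$, it gives \eqref{eq:goal}.

\textit{Case 2}: $\gamma_d\le\beta$. After increasing $\beta$ slightly, we have $\gamma_d<\beta<\gamma_g(s)$. Define
\[
\kappa(t)=\begin{pmatrix}C_*&s\wt C\end{pmatrix}e^{t\sA}\begin{pmatrix}\bm I_n\\0\end{pmatrix},\qquad
\mathcal K(\Sigma)=\int_0^\infty e^{-\beta t}\kappa(t)\Sigma\kappa(t)^\top dt .
\]
We claim that $\mathcal K$ has spectral radius $\rho>1$. Choose $\vartheta\in(0,1)$ so that the star system with $\sC$ replaced by $\vartheta\sC$ still has growth rate greater than $\beta$. Let $\Sigma(t)$ be the second moment matrix of the diffusion coefficient of its center. By It\^o's isometry, $\hat\Sigma=\int_0^{T'}e^{-\beta t}\Sigma(t)dt$ satisfies $\hat\Sigma\le\Sigma_0+\vartheta^2\mathcal K(\hat\Sigma)$, with $\Sigma_0$ independent of $T'$. If $\vartheta^2\rho<1$, then $\hat\Sigma$ is bounded in $T'$. Since $\gamma_d<\beta$, this gives $\int_0^\infty e^{-\beta t}\EE|z|^2dt<\infty$ for every initial state, a contradiction. Hence $\rho\ge\vartheta^{-2}$, as claimed. Fix $T_0$ such that the integral truncated to $[0,T_0]$ still has spectral radius greater than one.

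Let $v$ be the center of one of the $\nu$ stars. Let $\iota_v$ be the isometry from $\RR^{2n}$ onto the center and the normalized sum of its leaves. By Lemma \ref{l:decomposition} and $k_v=o(N)$,
\[
\bA\iota_v=\iota_v\sA+o(1),\qquad e_v^\top\bC\iota_v=\begin{pmatrix}C_*&s\wt C\end{pmatrix}+o(1).
\]
So $\kappa_v(t):=e_v^\top\bC e^{t\bA}e_v$ converges to $\kappa(t)$, uniformly in $v$ and in $t\le T_0$. The map $\Sigma\mapsto\int_0^{T_0}e^{-\beta t}\kappa_v\Sigma\kappa_v^\top dt$ therefore has spectral radius greater than one. It preserves the cone of positive semidefinite matrices. By the Perron--Frobenius theorem, it has an eigenvector $E_v\ge0$ with $\|E_v\|_{op}=1$ and eigenvalue greater than one.

Let $\mathcal U_v(t)=\bm I_n+\int_0^t\EE[(\bC x)_v(\bC x)_v^\top]dt'$. Use variation of constants and It\^o's isometry, and discard the nonnegative contributions of the initial states and noises of the other agents. This gives
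\[
\mathcal U_v(t)\ge\bm I_n+\int_0^t\kappa_v(t')\,\mathcal U_v(t-t')\,\kappa_v(t')^\top dt' .
\]
The inequality $\mathcal U_v(t)\ge e^{\beta(t-T_0)}E_v$ holds for $t\le T_0$. If it holds up to some time $t\ge T_0$, the last display shows that it holds at $t$ with a margin of $\bm I_n$. By continuity it holds for all $t$. Summing over $v$, we obtain
\[
\|\bC\|_{op}^2\,\EE\int_0^T|x|^2dt\ge\nu\big(e^{\beta(T-T_0)}-1\big),
\]
which proves \eqref{eq:goal}.
\end{proof}

\begin{proposition}\label{p:lowerall}
Let Assumption \ref{a:structure} hold, and let $T=\tau L$ with $\Phi_o(\tau)>0$. For every $\delta>0$, w.h.p.\ every admissible control satisfies $\|X\|^2\ge e^{(\Phi_o(\tau)-\delta)L}$.
\end{proposition}

\begin{proof}
In case (a), we have $\mathcal V\ne\RR^n$ because $\Phi_o(\tau)>0$. The projection $X''$ of $X$ onto $\mathcal V^\perp$ solves an autonomous system of the form \eqref{eq:state} with $B=D=0$. With the cost $|x''|^2+|a|^2$, this system satisfies \eqref{eq:initial} and Assumptions \ref{a:cost} and \ref{a:stab}, and its graphon feedback is zero. Let $\gamma''(s)$ be the growth rate of its star system. Clearly $\gamma_o\ge\gamma''$. Conversely, choose a feedback that depends only on the $\mathcal V$-components and stabilizes the restricted star system. These components then solve a stable equation with sources linear in the remaining ones, so $\gamma_o^+\le(\gamma'')^+$. Proposition \ref{p:lower}, applied to $X''$, proves the claim.

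In case (b), let $\gamma_u(\mu)$ be twice the largest real part of an uncontrollable eigenvalue of $(A_\mu,B)$. Such eigenvalues exist because $\Phi_o(\tau)>0$, and $\gamma_u$ is continuous by the rank condition. In the coordinates $x\pm y$ the star system decouples, so pole placement gives
\[
\gamma_o(s)=\max\{\gamma_u(s),\gamma_u(-s)\}.
\]
Choose $0<s<\bar s$, a sign, $0<\beta<\gamma_u(\pm s)$ and $\eps$ as in \eqref{eq:nu} with $\tau\beta-s^2-\eps>\Phi_o(\tau)-\delta$.

We have $G_N=J+\bar G+(G_N-G^M)$. The last matrix has rank $o(\nu)$. Since $\|\bar G\|_F\le1$, for any $\eps'>0$ the matrix $\bar G$ is within $\eps'$ of a symmetric matrix of rank at most $\eps'^{-2}$. By interlacing and Weyl's inequality, $G_N$ has at least $\nu/2$ orthonormal eigenvectors $\phi$ whose eigenvalues $\mu$ satisfy $\gamma_u(\mu)\ge\beta$.

For each of them, choose a unit vector $\omega\in\mathbb C^n$ with $\omega^*B=0$ and $\omega^*A_\mu=\varrho\,\omega^*$, where $2\operatorname{Re}\varrho\ge\beta$. The process $\sum_i\phi_i\omega^*X_i(t)$ does not depend on the control, and by \eqref{eq:initial} its variance is at least $K_0^{-1}e^{\beta t}$. The vectors $\phi\otimes\omega$ are orthonormal, so $\EE|X(t)|^2\ge\nu e^{\beta t}/(2K_0)$. Integrating over $[T-1,T]$ and dividing by $N$ completes the proof.
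\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{AN} S.~Agmon and L.~Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.}, 20, 1967.

\bibitem{BCJ} E.~Bayraktar, Z.~Cao, and J.~Jian. Long-time behavior and turnpike properties of linear-quadratic graphon mean field control problems. arXiv:2607.18000, 2026.

\bibitem{BCW} E.~Bayraktar, S.~Chakraborty, and R.~Wu. Graphon mean field systems. \emph{Ann. Appl. Probab.}, 33, 2023.

\bibitem{BJ} E.~Bayraktar and J.~Jian. Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise. arXiv:2601.07815, 2026.

\bibitem{BW} E.~Bayraktar and R.~Wu. Stationarity and uniform in time convergence for the graphon particle system. \emph{Stochastic Process. Appl.}, 150, 2022.

\bibitem{BBM} G.~Ben Arous, L.~Bogachev, and S.~Molchanov. Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields}, 132, 2005.

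\bibitem{BBK} F.~Benaych-Georges, C.~Bordenave, and A.~Knowles. Largest eigenvalues of sparse inhomogeneous Erd\H os--R\'enyi graphs. \emph{Ann. Probab.}, 47, 2019.

\bibitem{Cop} F.~Coppini. Long time dynamics for interacting oscillators on graphs. \emph{Ann. Appl. Probab.}, 32, 2022.

\bibitem{Damm} T.~Damm. \emph{Rational Matrix Equations in Stochastic Control}. Springer, 2004.

\bibitem{DC} A.~Dunyak and P.~E. Caines. Quadratic optimal control of graphon Q-noise linear systems. arXiv:2407.00212, 2024.

\bibitem{GC} S.~Gao and P.~E. Caines. Graphon control of large-scale networks of linear systems. \emph{IEEE Trans. Automat. Control}, 65, 2020.

\bibitem{GM} J.~G\"artner and S.~Molchanov. Parabolic problems for the Anderson model. I. \emph{Comm. Math. Phys.}, 132, 1990.

\bibitem{GSS} L.~Gr\"une, M.~Schaller, and A.~Schiela. Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations. \emph{J. Differential Equations}, 268, 2020.

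\bibitem{HLY} J.~Huang, X.~Li, and J.~Yong. A linear-quadratic optimal control problem for mean-field stochastic differential equations in infinite horizon. \emph{Math. Control Relat. Fields}, 5, 2015.

\bibitem{KS} M.~Krivelevich and B.~Sudakov. The largest eigenvalue of sparse random graphs. \emph{Combin. Probab. Comput.}, 12, 2003.

\bibitem{LLV} C.~M. Le, E.~Levina, and R.~Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 51, 2017.

\bibitem{LP} P.~Le Bris and C.~Poquet. A note on uniform in time mean-field limit in graphs. arXiv:2211.11519, 2022.

\bibitem{OR} R.~I. Oliveira and G.~H. Reis. Interacting diffusions on random graphs with diverging average degrees: hydrodynamics and large deviations. \emph{J. Stat. Phys.}, 176, 2019.

\bibitem{SWY} J.~Sun, H.~Wang, and J.~Yong. Turnpike properties for stochastic linear-quadratic optimal control problems. \emph{Chinese Ann. Math. Ser. B}, 43, 2022.

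\bibitem{SY} J.~Sun and J.~Yong. Turnpike properties for mean-field linear-quadratic optimal control problems. \emph{SIAM J. Control Optim.}, 62, 2024.

\bibitem{XGH} D.-X. Xu, Z.~Gou, and N.-J. Huang. Social optima in linear quadratic graphon field control: analysis via infinite dimensional approach. arXiv:2412.19082.

\bibitem{YZ} J.~Yong and X.~Y. Zhou. \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, 1999.

\end{thebibliography}
}

\end{document}
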